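# Robust PCA with Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized inverse covariance of Zhang and Lerman, a convex M-estimator used for robust PCA. For $N$ i.i.d. samples in $\mathbb R^D$, Coudron and Lerman bounded its Frobenius error by $O(N^{-1/2+\epsilon})$ and derived a sample complexity of $O(D^{2+\delta})$. Their bound involves a curvature constant whose estimation they left open. We bound this constant explicitly for every distribution covered by their theorem. Assuming only a second moment, we deduce a Frobenius error of $O(N^{-1/2})$, with no dimensional factor, once $N$ is of order $D$. For sub-Gaussian distributions satisfying a negative-moment condition, which Gaussian noise guarantees, we prove a relative spectral error of $O(\sqrt{D/N})$. In this setting the estimator and its robust PCA have sample complexity $O(D)$. Both rates are minimax optimal in $N$ and $D$.

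## 1 Introduction

The sample covariance of $N$ sub-Gaussian points in $\mathbb R^D$ has relative spectral error $O(\sqrt{D/N})$, so PCA needs only $O(D)$ samples (see e.g., [14]). It is natural to ask whether methods designed to withstand outliers need more.

Two well-known convex methods are the geometric median subspace algorithm of Zhang and Lerman [15] and its variant REAPER [8] (see [7] for a survey). Most of their theory concerns exact recovery of a subspace and stability under small noise. The sampling error of the estimator of [15] was analyzed by Coudron and Lerman [3], and we know of no later improvement of their bound.

More is known for Tyler's M-estimator. For elliptical distributions, Franks and Moitra [4] obtained sample complexity $O(D\log^2D)$, and Lau and Ramachandran [5] reduced it to $O(D)$. Romanov, Kur and Nadler [13] treat non-elliptical distributions whose concentration forces all weights of the estimator to be nearly equal. Mixtures of inliers and outliers typically fall outside both settings. Here we establish optimal rates for the estimator of [15] under assumptions that allow such mixtures.

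### 1.1 The Generalized Inverse Covariance and its Known Rate

Let $D\ge2$, and let $x,x_1,\dots,x_N$ be i.i.d. with law $\mu$ on $\mathbb R^D$. We write $\mathbb E_N$ for the sample average and $R_p:=(\mathbb E\|x\|^p)^{1/p}$, and we always assume $R_1<\infty$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_q$ the $L^q$ norm of a scalar random variable. The letters $C,c$ denote positive absolute constants, and $\wedge,\vee$ denote minimum and maximum.

Define
$$\mathbb H:=\{Q=Q^T:\operatorname{tr}Q=1\},\qquad F(Q):=\mathbb E\|Qx\|,\qquad F_N(Q):=\mathbb E_N\|Qx\|.$$
The generalized inverse covariance $\hat Q$ minimizes $F$ over $\mathbb H$, and its estimator $\hat Q_N$ minimizes $F_N$ over $\mathbb H$. Robust PCA returns the span of the bottom eigenvectors of $\hat Q_N$. We set $\lambda:=F(\hat Q)$.

The *two-subspaces criterion* of [3] asks that $\mu((L_1\cup L_2)^c)\ge\gamma$ for some $\gamma>0$ and all linear hyperplanes $L_1,L_2$. If it holds and $\mu$ is supported in the ball $B(0,R_\mu)$, then [3, Theorem 1.1] gives
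$$\|\hat Q_N-\hat Q\|_F\le\frac2{\alpha_0}N^{-\frac12+\epsilon}\quad\text{with failure probability}\quad C_0N^{D^2}\exp\Big(\frac{-N^{2\epsilon}}{DR_\mu^2}\Big),\tag{1.1}$$
plus a term accounting for non-uniqueness of $\hat Q_N$. Here $C_0$ does not depend on $N$, and $\alpha_0$ is a non-explicit curvature constant of $F$.

### 1.2 Main Results

We quantify the criterion by the least mean distance to a union of two hyperplanes:
$$\beta:=\min_{\|a\|=\|b\|=1}\mathbb E\big[|\langle a,x\rangle|\wedge|\langle b,x\rangle|\big],\qquad\kappa:=\frac{R_1}{\beta\sqrt D}.$$
This is a two-hyperplane version of the permeance statistic of [8]. By compactness, the criterion implies $\beta>0$. The ratio $\kappa\ge1$ compares the average scale of $\mu$ with its smallest scale. It is bounded independently of $D$ in the standard models of §2.3.

**Theorem 1.1.** *Let $\mu$ satisfy the two-subspaces criterion, and let $R_p<\infty$ for some $p\ge2$. For $t\ge1$ put $\zeta:=t\sqrt p\,R_p/R_1$. If $N\ge C\kappa^6\zeta^2D$, then with probability at least $1-2t^{-p}$ both minimizers are unique and*
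$$\|\hat Q_N-\hat Q\|_F\le\frac{C\kappa^6\zeta}{\sqrt N}.$$

For the spectral norm we assume that $\mu$ is sub-Gaussian in the linearly invariant sense
$$\|\langle v,x\rangle\|_q\le K\sqrt q\,\|\langle v,x\rangle\|_1\qquad(v\in\mathbb R^D,\ q\ge1).\tag{1.2}$$

**Theorem 1.2.** *Let $\mu$ satisfy the two-subspaces criterion and (1.2). Suppose that*
$$J:=\big\|\lambda/\|\hat Qx\|\big\|_p<\infty\quad\text{for some }\ 8\vee\log D\le p\le D.$$
*Then $\hat Q$ is invertible, and there is $M\le(2\kappa KJ)^C$ with the following property. If $N\ge M^2D$, then with probability at least $1-5e^{-p}$ every minimizer $\hat Q_N$ satisfies*
$$\|\hat Q^{-1/2}\hat Q_N\hat Q^{-1/2}-I\|\le M\sqrt{D/N}.\tag{1.3}$$

Neither theorem assumes symmetry, independent coordinates or concentration of $\|x\|$. Theorem 1.1 also covers singular $\hat Q$. We have not optimized the powers of $\kappa$, $K$ and $J$, and we do not know whether some spectral bound with $O(D)$ samples holds without a hypothesis like $J<\infty$.

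## 2 Consequences and Extensions of the Main Results

### 2.1 An Explicit Curvature Bound

Both theorems rest on the following deterministic inequality. An explicit growth bound in the same spirit was proved for the geometric median by Minsker and Strawn [11], who also use negative moments.

**Theorem 2.1.** *If $\beta>0$, then $\hat Q$ is unique and positive semidefinite, and for all $Q\in\mathbb H$,*
$$F(Q)^2\ge F(\hat Q)^2+\Big(\frac{\beta}{101\kappa^2}\Big)^2\|Q-\hat Q\|_F^2.\tag{2.1}$$
*Consequently, with $r=\|Q-\hat Q\|_F$,*
$$F(Q)-F(\hat Q)\ge cR_1\Big(\frac{r^2}{\kappa^6}\wedge\frac{r}{\kappa^3\sqrt D}\Big).\tag{2.2}$$

The property of $\alpha_0$ used in [3, (3.5)] is that the derivative of $F$ at $Q$, in the direction away from $\hat Q$, is at least $\alpha_0r$ for $r\le2$. By convexity this derivative is at least $(F(Q)-F(\hat Q))/r$. One may therefore take
$$\alpha_0=cR_1\big(\kappa^{-6}\wedge\kappa^{-3}D^{-1/2}\big).$$
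This is a lower bound for general $\mu$, as requested in [3, §1.2].

### 2.2 Arbitrary Curvature Constants and REAPER

**Proposition 2.2.** *Let $p\ge2$, $t\ge1$, $\alpha>0$ and $r:=90\,tR_p\sqrt{p/N}/\alpha\in(0,\infty)$. Let $\mathcal C$ be a convex set of $D\times D$ matrices and let $Q_0\in\mathcal C$. Suppose that $F(Q)-F(Q_0)\ge\frac\alpha2\|Q-Q_0\|_F^2$ for all $Q\in\mathcal C$ with $\|Q-Q_0\|_F\le r$. Then with probability at least $1-t^{-p}$, all minimizers of $F_N$ over $\mathcal C$ lie within Frobenius distance $r$ of $Q_0$.*

Take $\mathcal C=\mathbb H$, $\alpha=\alpha_0$, $t=e$ and $p=N^{2\epsilon}/(125R_\mu)^2$. The failure probability displayed in (1.1) may then be replaced by
$$\exp\big(2-N^{2\epsilon}/(125R_\mu)^2\big),$$
which does not involve $D$. (The case $p<2$ is vacuous. The case $r>2$ is trivial, since unique minimizers are positive semidefinite with trace one.) The proposition also applies to the constraint set of REAPER whenever $F$ grows quadratically on it.

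### 2.3 Sample Complexity with Noise and Outliers

**Proposition 2.3.** *Let $x=x_0+\sigma g/\sqrt D$, where $\mathbb E\|x_0\|\le1$, $0<\sigma\le1$, and $g\sim N(0,I)$ is independent of $x_0$. Then $\beta\ge\sigma/(4\sqrt D)$, $\kappa\le8/\sigma$, and $J\le C/\sigma^2$ for $1\le p\le\sigma^2D/256$. If $x_0$ satisfies (1.2) with constant $K_0$, then $x$ satisfies it with constant $K_0+C$.*

Thus, for fixed $\sigma$ and $K_0$ and large $D$, every noisy sub-Gaussian distribution of this form satisfies (1.3) with $M=O(1)$ and failure probability $5e^{-\sigma^2D/256}$.

An example is the haystack model of [8],
$$x_0\sim\nu\,N(0,I/D)+(1-\nu)\,N(0,P_L/d),$$
where $P_L$ projects onto a $d$-subspace $L$ and $\nu\in(0,1)$ is fixed. Here $K_0\le C/(\nu\wedge(1-\nu))$. Even without noise, the outlier component gives $\kappa\le4/\nu$, so Theorem 1.1 yields error $O(N^{-1/2})$ uniformly in $d$ and $D$.

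For comparison, the scalings $\alpha_0\asymp R_\mu\asymp D^{-1/2}$ of [3, §2.2] make (1.1) informative only when $N^\epsilon\ge cD$. Its error bound is then at least of order $D^{3/2}N^{-1/2}$.

### 2.4 Recovering the Subspace

Since (1.3) is a relative bound, we can use relative perturbation theory in the style of Li [9].

**Corollary 2.4.** *Let $q_1\le\dots\le q_D$ be the eigenvalues of $\hat Q$, and put $\rho:=q_d/q_{d+1}$. Let $P$ and $P_N$ project onto the bottom $d$ eigenvectors of $\hat Q$ and $\hat Q_N$. If (1.3) holds and $M\sqrt{D/N}\le(1-\rho)/2$, then*
$$\|P_N-P\|\le\frac{2M\sqrt\rho}{1-\rho}\sqrt{\frac DN}.$$
*In the noisy haystack model with $d/D$ sufficiently small and $N/D$ sufficiently large, this gives $\|P_N-P_L\|=O(\sqrt{d/N})$. The thresholds and the implied constant depend only on $\nu$ and $\sigma$.*

### 2.5 Optimality of the Rates

**Proposition 2.5.** *Let $N\ge D$, and let $\tilde Q$ be any estimator. There is a measure $\mu=N(0,\Sigma)$ with $I\preceq\Sigma\preceq4I$ for which, with probability at least $1/2$,*
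$$\|\tilde Q-\hat Q\|_F\ge c/\sqrt N\qquad\text{and}\qquad\|\hat Q^{-1/2}\tilde Q\hat Q^{-1/2}-I\|\ge c\sqrt{D/N}.$$

After rescaling, these measures fall under Proposition 2.3 with $\sigma=1/\sqrt3$. Hence neither main theorem can be improved in its dependence on $N$ and $D$.

## 3 Proofs

### 3.1 Plan of the Proofs

In §3.2 we derive an optimality condition, and in §3.3 we use it to prove Theorem 2.1. In §3.4 we bound the increments of $F_N-F$ without a dimensional factor and deduce Theorem 1.1. We explain in §3.5 why this does not yet give Theorem 1.2, supply the missing step in §3.6, and finish in §3.7. The remaining statements of §2 are proved in §3.8.

### 3.2 Basic Properties of the Minimizer

**Lemma 3.1.** *For all $D\times D$ matrices $A,B$,*
$$\mathbb E\big[\|Ax\|\wedge\|Bx\|\big]\ge\beta\,\big(\|A\|_F\wedge\|B\|_F\big).$$

*Proof.* By shrinking one matrix and rescaling, we may assume $\|A\|_F=\|B\|_F=1$. Write the rows as $\sqrt{\pi_i}\,a_i$ and $\sqrt{\pi'_j}\,b_j$, with unit vectors $a_i,b_j$ and probability vectors $\pi,\pi'$. Then $\|Ax\|\ge\sum_i\pi_i|\langle a_i,x\rangle|$, and likewise for $B$. Hence
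$$\|Ax\|\wedge\|Bx\|\ge\sum_{i,j}\pi_i\pi'_j\big(|\langle a_i,x\rangle|\wedge|\langle b_j,x\rangle|\big).$$
Take expectations. ∎

Assume $\beta>0$. The lemma gives $F(A)\ge\beta\|A\|_F$, so a minimizer exists and $\kappa\ge1$. Since $\|Q\|_F\ge D^{-1/2}$ on $\mathbb H$ and $I/D\in\mathbb H$,
$$\frac{R_1}{\kappa D}\le\lambda\le\frac{R_1}D=\frac{\kappa\beta}{\sqrt D}.\tag{3.1}$$

For a square matrix $A$, put $|A|=(A^TA)^{1/2}$. Then $F(|A|)=F(A)$ and $\operatorname{tr}|A|\ge|\operatorname{tr}A|$. This has two consequences, valid for any measure. First, a minimizer over $\mathbb H$ also minimizes $F$ over all square matrices of trace one. Second, if $Q$ is a minimizer, then so is $|Q|/\operatorname{tr}|Q|$ (compare [15]). We fix a minimizer $\hat Q\succeq0$.

**Lemma 3.2.** *There is a measurable $u=u(x)$ with $\|u\|\le1$ and $\hat Qx=\|\hat Qx\|u$ a.s., such that $\mathbb E[ux^T]=\lambda I$. Moreover,*
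$$\mathbb E|\langle v,\hat Qx\rangle|\le\lambda\|\hat Q^{1/2}v\|\ \text{ for all }v,\qquad\|\hat Q\|\le\kappa^2/D.\tag{3.2}$$

*Proof.* The linear maps $x\mapsto Ax$ form a subspace of $L^1(\mu;\mathbb R^D)$, on which the functional $A\mapsto\lambda\operatorname{tr}A$ has norm one. By the Hahn–Banach theorem, there is $u$ with $\|u\|\le1$ and $\mathbb E\langle u,Ax\rangle=\lambda\operatorname{tr}A$ for all $A$. This says that $\mathbb E[ux^T]=\lambda I$. Taking $A=\hat Q$ forces $\hat Qx=\|\hat Qx\|u$ a.s.

It follows that $\mathbb E[\|\hat Qx\|uu^T]=\lambda\hat Q$. By Cauchy–Schwarz,
$$(\mathbb E|\langle v,\hat Qx\rangle|)^2\le\mathbb E\|\hat Qx\|\cdot\mathbb E\big[\|\hat Qx\|\langle v,u\rangle^2\big]=\lambda^2\langle v,\hat Qv\rangle.$$
For a top unit eigenvector $v$, the left side is at least $\beta^2\|\hat Q\|^2$. Thus $\|\hat Q\|\le\lambda^2/\beta^2\le\kappa^2/D$. ∎

### 3.3 From Two Subspaces to Curvature

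Curvature comes from the points $x$ at which $Qx$ is not parallel to $\hat Qx$. The difficulty is that the factor of proportionality may vary with $x$. The next lemma reduces all possible factors to two cases, so that Lemma 3.1 applies.

**Lemma 3.3.** *Let $\xi$ be a real random variable with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. There are functions $f_1,f_2\ge0$ with $\|f_i(\xi)\|_2\ge1/5$ and the following property. Whenever $|a|\vee|b|=1$, there is an $i$ such that $|as-b|\ge f_i(s)$ for all $s\in\mathbb R$.*

*Proof.* We may assume $a\ge0$.

If $\mathbb E|\xi|\ge3/5$, take $f_1(s)=s_+\wedge1$ and $f_2(s)=s_-\wedge1$. The first serves for $b\le0$ and the second for $b\ge0$. Since $\xi$ is centered,
$$3/10\le\mathbb E\xi_+=\mathbb E[f_1(\xi)(\xi_+\vee1)]\le\sqrt2\,\|f_1(\xi)\|_2,$$
and similarly for $f_2$.

Otherwise take $f_1(s)=(|s|-1)_+$ and $f_2(s)=(1-|s|)_+$. The first serves for $a=1$ and the second for $|b|=1$. Here $\|f_1(\xi)\|_2\ge1-\||\xi|\wedge1\|_2\ge1-\sqrt{3/5}$ and $\|f_2(\xi)\|_2\ge2/5$. ∎

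**Proof of Theorem 2.1.** Let $\Delta:=Q-\hat Q\ne0$. Since $\hat Q$ may be singular, we regularize it. Set
$$\eta:=\Big(\frac\beta{10R_1}\Big)^2=\frac1{100\kappa^2D},\qquad G:=\hat Q+\eta I,$$
$$\tau^2:=\frac{\operatorname{tr}(\Delta G^{-1}\Delta)}{\operatorname{tr}G},\qquad T:=\tau^{-1}G^{-1/2}\Delta G^{-1/2}.$$
We have $1\le\operatorname{tr}G\le1.01$ and, by (3.2), $\|G\|\le1.01\kappa^2/D$. Therefore
$$\tau\ge\frac{\sqrt D\,\|\Delta\|_F}{1.01\kappa}.\tag{3.3}$$

Define a random variable $\xi$ on the spectrum of $T$ by $\mathbb Ef(\xi)=\operatorname{tr}(f(T)G)/\operatorname{tr}G$. It has mean zero because $\operatorname{tr}\Delta=0$, and variance one by the choice of $\tau$. With $f_i$ from Lemma 3.3, the matrices $A_i:=f_i(T)G^{1/2}$ satisfy $\|A_i\|_F\ge1/5$.

Let
$$\phi(x):=\min_{|a|\vee|b|=1}\|a\Delta x-b\tau\hat Qx\|.$$
The identity $a\Delta-b\tau\hat Q=\tau G^{1/2}(aT-bI)G^{1/2}+b\tau\eta I$, together with $G\succeq\eta I$ and Lemma 3.3, gives
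$$\phi(x)\ge\tau\sqrt\eta\,\big(\|A_1x\|\wedge\|A_2x\|\big)-\tau\eta\|x\|.$$
By Lemma 3.1 and (3.3),
$$\mathbb E\phi\ge\tau\Big(\frac{\sqrt\eta\,\beta}5-\eta R_1\Big)=\frac{\tau\beta^2}{100R_1}\ge\frac{\beta\|\Delta\|_F}{101\kappa^2}.\tag{3.4}$$

We claim that $\|Qx\|^2\ge\langle u,Qx\rangle^2+\phi(x)^2$ a.s. If $\hat Qx=0$, then $\phi(x)=0$ and the claim follows from $\|u\|\le1$. Otherwise $u$ is the unit vector along $\hat Qx$. The component of $Qx$ orthogonal to $u$ then equals $\Delta x-b\tau\hat Qx$ for some real $b$, and its norm is at least $(1\vee|b|)\phi(x)$. This proves the claim.

Jensen's inequality for the Euclidean norm on $\mathbb R^2$ now gives
$$F(Q)^2\ge(\mathbb E\langle u,Qx\rangle)^2+(\mathbb E\phi)^2=\lambda^2+(\mathbb E\phi)^2.$$
With (3.4), this proves (2.1) and uniqueness.

Finally, put $w=\sqrt D\,r/(101\kappa^3)$. The function $\sqrt{\lambda^2+(R_1w/D)^2}-\lambda$ decreases in $\lambda$. So (2.1) and (3.1) give
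$$F(Q)-\lambda\ge\frac{R_1}D\big(\sqrt{1+w^2}-1\big)\ge\frac{2R_1}{5D}(w^2\wedge w),$$
which implies (2.2). ∎

### 3.4 Dimension-Free Convergence of the Energies

A direct use of the vector contraction inequality [10] would lose a factor $\sqrt D$. We instead use the classical Gaussian representation of the Euclidean norm, and apply scalar contraction separately for each Gaussian vector. The scalar contraction inequality [6, Theorem 4.12] states that
$$\Big\|\sup_{z\in\mathcal T}\big|\textstyle\sum_i\chi_i\varphi_i(z_i)\big|\Big\|_p\le2\,\Big\|\sup_{z\in\mathcal T}\big|\sum_i\chi_iz_i\big|\Big\|_p$$
for independent random signs $\chi_i$, bounded $\mathcal T\subset\mathbb R^N$, and 1-Lipschitz functions $\varphi_i$ vanishing at $0$.

**Lemma 3.4.** *Let $x$ be any random vector with $R_p<\infty$, $p\ge2$, and put $\Gamma:=(\mathbb E\|N^{-1}\sum_i\chi_ix_i\|^p)^{1/p}$. For a fixed matrix $A$ and $r>0$, let*
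$$Z:=\sup_{\|B\|_F\le r}\big|(\mathbb E_N-\mathbb E)\big(\|(A+B)x\|-\|Ax\|\big)\big|.$$
*Then $\|Z\|_p\le40r\Gamma$, and $\Gamma\le R_p\sqrt{p/N}$.*

*Proof.* The bound on $\Gamma$ follows from the inequalities of Khintchine and Minkowski. For $w\in\mathbb R^D$ and $s>0$, define
$$Y(w,s):=\sup_{\|v\|\le s}\big|(\mathbb E_N-\mathbb E)\big(|\langle w+v,x\rangle|-|\langle w,x\rangle|\big)\big|.$$
Symmetrization and contraction, with $\varphi_i(z)=|\langle w,x_i\rangle+z|-|\langle w,x_i\rangle|$, give
$$\|Y(w,s)\|_p\le4s\Gamma.\tag{3.5}$$

For an independent $g\sim N(0,I)$ we have $\|Ax\|=\sqrt{\pi/2}\,\mathbb E_g|\langle A^Tg,x\rangle|$. Fix $B$ with $\|B\|_F\le r$. Partition the values of $g$ into the sets $\{\|B^Tg\|\le r\}$ and $\{2^{k-1}r<\|B^Tg\|\le2^kr\}$, $k\ge1$. Since $\mathbb E\|B^Tg\|^4\le3r^4$, their probabilities are at most $\pi_0=1$ and $\pi_k=3\cdot16^{1-k}$. Cauchy–Schwarz on each set gives a bound that no longer depends on $B$:
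$$Z\le\sqrt{\pi/2}\,\sum_{k\ge0}\sqrt{\pi_k}\,\big(\mathbb E_gY(A^Tg,2^kr)^2\big)^{1/2}.$$
By Minkowski's inequality and (3.5), $\|Z\|_p\le4\sqrt{\pi/2}\,(1+4\sqrt3)\,r\Gamma\le40r\Gamma$. ∎

**Proof of Proposition 2.2.** Apply Lemma 3.4 with $A=Q_0$, and then Markov's inequality. With probability at least $1-t^{-p}$, every $Q\in\mathcal C$ with $\|Q-Q_0\|_F=r$ satisfies
$$F_N(Q)-F_N(Q_0)\ge\alpha r^2/2-40\,trR_p\sqrt{p/N}>0.$$
By convexity, $F_N(Q)>F_N(Q_0)$ at all larger distances too. ∎

**Proof of Theorem 1.1.** By (2.2), quadratic growth holds with $\alpha=2cR_1/\kappa^6$ up to distance $\kappa^3/\sqrt D$. The corresponding radius in Proposition 2.2 is $r=45\kappa^6\zeta/(c\sqrt N)$, which is at most $\kappa^3/\sqrt D$ by the assumption on $N$. This proves the error bound.

For uniqueness, let $\beta_N$ be the constant $\beta$ of the empirical measure. The identity $|a|\wedge|b|=|a|+|b|-\frac12|a+b|-\frac12|a-b|$ gives $|\beta_N-\beta|\le4Y(0,1)$. By (3.5), with probability at least $1-t^{-p}$ this is at most $16\zeta R_1/\sqrt N<\beta$. Then $\beta_N>0$, and Theorem 2.1 applies to the empirical measure. ∎

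### 3.5 Passing to Weighted Covariances

The eigenvalues of $\hat Q$ are at most $\kappa^2/D$, so Theorem 1.1 gives at best a relative spectral error of order $D/\sqrt N$. To do better, we use the fact that a positive definite minimizer is proportional to the inverse of a weighted covariance, as in the iteration of [15]. We will show that this covariance is sensitive mainly to the average change in the weights, which the Frobenius error controls.

From here through §3.7 we assume the hypotheses of Theorem 1.2 and put $\varepsilon:=\sqrt{D/N}\le1$. We write $a\lesssim b$ for $a\le(2\kappa KJ)^Cb$. Note that $\kappa,K,J\ge1$.

Since $J<\infty$, we have $\hat Qx\ne0$ a.s., so $u$ lies in the range of $\hat Q$. The identity $\mathbb E[ux^T]=\lambda I$ then shows that $\hat Q$ is invertible. Define
$$y:=\hat Q^{1/2}x/\lambda,\qquad\omega:=\lambda/\|\hat Qx\|.$$
Lemma 3.2 and (1.2) give
$$\mathbb E[\omega yy^T]=I,\qquad\mathbb E[\omega xx^T]=\lambda^2\hat Q^{-1},\qquad\|\langle v,y\rangle\|_q\le K\sqrt q\,\|v\|.\tag{3.6}$$
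Applying Minkowski's inequality to sums of squared coordinates gives the first two bounds below. The third then follows from (3.6) and (3.1):
$$(\mathbb E\|By\|^8)^{1/8}\le\sqrt8K\|B\|_F,\qquad R_8\le\sqrt8KR_1,\qquad\operatorname{tr}\hat Q^{-1}\le\frac{JR_4^2}{\lambda^2}\lesssim D^2.\tag{3.7}$$

The next lemma collects what we need from the sample. Part (b) uses bounds on all partial sums, a standard device in covariance estimation (see e.g., [1]).

**Lemma 3.5.** *Fix $\delta>0$. With probability at least $1-5e^{-p}$, all of the following hold.*

*(a) $\mathbb E_N\omega^8\lesssim1$ and $\max_i\omega_i\le e^2J\varepsilon^{-1/4}$.*

*(b) $\|\mathbb E_Nyy^T\|\lesssim1$ and $\max_i\|y_i\|\lesssim\sqrt D\,\varepsilon^{-1/4}$. Moreover, simultaneously for all $a_1,\dots,a_N\ge0$,*
$$\Big\|\frac1N\sum_ia_iy_iy_i^T\Big\|\lesssim\varepsilon^2\max_ia_i+\Big(\frac1N\sum_ia_i^{4/3}\Big)^{3/4}.$$

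*(c) $\|\mathbb E_N[\omega yy^T]-I\|\lesssim\varepsilon$.*

*(d) $\sup_{\|B\|_F\le\delta}\big|(\mathbb E_N-\mathbb E)\big(\|(\hat Q^{1/2}+B)y\|-\|\hat Q^{1/2}y\|\big)\big|\lesssim\delta\varepsilon$.*

*Proof.* Fix a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^D$. The norm of a vector or symmetric matrix is at most twice the maximum modulus of its linear or quadratic form on $\mathcal N$ [14, §4.4].

(a) By Markov's inequality, $\mathbb E_N\omega^p\le(eJ)^p$ except with probability $e^{-p}$. Both claims follow, since $p\ge8$ and $N^{1/p}=D^{1/p}\varepsilon^{-2/p}\le e\varepsilon^{-1/4}$.

(b) For unit $v$, (3.6) gives $\mathbb E\exp(\langle v,y\rangle^2/(CK^2))\le2$. Hence a sum of $k$ independent copies of $\langle v,y\rangle^2$ exceeds $CK^2z$ with probability at most $2^ke^{-z}$. Take $z=4D+3k\log(eN/k)$, and apply a union bound over $\mathcal N$, over $k$, and over the at most $(eN/k)^k$ index sets $\mathcal I$ of size $k$. Except with probability $e^{-D}$, all such sets satisfy
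$$\Big\|\sum_{i\in\mathcal I}y_iy_i^T\Big\|\lesssim D+k\log\frac{eN}k\le D+\sum_{j\le k}\log\frac{eN}j.$$
The cases $k=N$ and $k=1$ give the first two claims.

For the third, order the weights so that $a_1\ge\dots\ge a_N\ge a_{N+1}:=0$. Then
$$\Big\|\sum_ia_iy_iy_i^T\Big\|\le\sum_k(a_k-a_{k+1})\Big\|\sum_{i\le k}y_iy_i^T\Big\|\lesssim Da_1+\sum_ja_j\log\frac{eN}j.$$
Conclude by Hölder's inequality, using $N^{-1}\sum_j\log^4(eN/j)\le C$.

(c) We use Bernstein's inequality [2, Theorem 2.10]. If $\mathbb E|X|^k\le\frac{k!}2a^2b^{k-2}$ for all integers $k\ge2$, then $|(\mathbb E_N-\mathbb E)X|\le a\sqrt{2z/N}+bz/N$ except with probability $2e^{-z}$.

Put $h=e^2J/\varepsilon$ and $X=(\omega\wedge h)\langle v,y\rangle^2$, with $v$ a unit vector. By Cauchy–Schwarz and (3.6), $\mathbb EX^k\le h^{k-2}J^2(4kK^2)^k$. So we may take $a=CK^2J$ and $b=CK^2h$. With $z=4D$ and a union bound over $\mathcal N$,
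$$\big\|(\mathbb E_N-\mathbb E)[(\omega\wedge h)yy^T]\big\|\lesssim\varepsilon$$
except with probability $2e^{-D}$. By (a), the truncation changes no sample point. It changes the expectation by at most $h^{-1}\|\mathbb E[\omega^2yy^T]\|\lesssim\varepsilon$.

(d) For unit $v$, the variables $\chi_i\langle v,y_i\rangle$ are independent, centered and sub-Gaussian. Their average therefore has $L^D$ norm at most $CK\varepsilon$. Apply Lemma 3.4 to $y$ with exponent $D$. Since $|\mathcal N|^{1/D}\le9$, we have $\Gamma\le CK\varepsilon$. Markov's inequality gives (d) except with probability $e^{-D}$.

The failure probabilities sum to at most $5e^{-p}$, because $p\le D$. ∎

### 3.6 The Key Step: A Self-Improving Estimate

For $s\in[0,1]$, let $\mathbb E^{(s)}:=(1-s)\mathbb E+s\mathbb E_N$ and $F^{(s)}(Q):=\mathbb E^{(s)}\|Qx\|$.

**Lemma 3.6.** *There is a constant $\Lambda$ with $2\le\Lambda\lesssim1$ and the following property. Let $0<\delta\le\sqrt\varepsilon/\Lambda$, and assume (a)–(d). If, for some $s\in[0,1]$, a minimizer $Q$ of $F^{(s)}$ over $\mathbb H$ satisfies $\|\hat Q^{-1/2}Q\hat Q^{-1/2}-I\|=\delta$, then*
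$$\delta\le\Lambda\big(\varepsilon+\delta^{3/4}\varepsilon^{1/4}\big).\tag{3.8}$$

*Proof.* Put $S=\hat Q^{-1/2}Q\hat Q^{-1/2}$, $\Delta=Q-\hat Q$ and $B=\Delta\hat Q^{-1/2}=\hat Q^{1/2}(S-I)$. Then
$$Qx=\lambda(\hat Q^{1/2}+B)y,\qquad\|B\|_F\le\delta,\qquad\|B\|\le\kappa\delta/\sqrt D,\qquad Q\succeq\hat Q/2.$$

*Step 1: improving the bound on $\|B\|_F$.* Since $F^{(s)}(Q)\le F^{(s)}(\hat Q)$, part (d) gives $F(Q)-\lambda\lesssim\lambda\delta\varepsilon$. Hence $F(Q)^2-\lambda^2\lesssim\lambda^2\delta\varepsilon$. By (2.1) and (3.1), $\|\Delta\|_F^2\lesssim\delta\varepsilon/D$.

The nuclear norm of $B$ is at most $\|\Delta\|_F\|\hat Q^{-1/2}\|_F$. Using (3.7), we obtain
$$\|B\|_F^2\le\|B\|\,\|\Delta\|_F\,(\operatorname{tr}\hat Q^{-1})^{1/2}\lesssim\frac\delta{\sqrt D}\cdot\sqrt{\frac{\delta\varepsilon}D}\cdot D=\delta^{3/2}\varepsilon^{1/2}.\tag{3.9}$$

*Step 2: changing the population weights.* Let $\omega':=\lambda/\|Qx\|$, so that $|\omega'-\omega|\le\omega\omega'\|By\|$. We have
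$$\|Qx\|\,\|x\|\ge\tfrac12\langle x,\hat Qx\rangle\ge\frac{\|\hat Qx\|^2}{2\|\hat Q\|}.$$
With (3.1) and (3.2), this gives $\omega'\lesssim\omega^2\|x\|/R_1$. For unit $v$, apply Hölder's inequality with exponents $2,8,8,4$, followed by (3.6) and (3.7):
$$\mathbb E\big[|\omega'-\omega|\langle v,y\rangle^2\big]\lesssim\mathbb E\Big[\omega^3\cdot\frac{\|x\|}{R_1}\cdot\|By\|\cdot\langle v,y\rangle^2\Big]\lesssim\|B\|_F.\tag{3.10}$$

*Step 3: changing the sample weights.* By (a), (b) and the bound on $\|B\|$, we have $\omega_i\|By_i\|\lesssim\delta/\sqrt\varepsilon$. For $\Lambda$ large enough this is at most $1/2$, and then $\omega_i'\le2\omega_i$. Thus
$$a_i:=|\omega_i'-\omega_i|\le2\omega_i^2\|By_i\|\le\omega_i.$$
By (b), Hölder's inequality and (a),
$$\big\|\mathbb E_N[|\omega'-\omega|yy^T]\big\|\lesssim\varepsilon^2\max_i\omega_i+(\mathbb E_N\omega^8)^{1/4}(\mathbb E_N\|By\|^2)^{1/2}\lesssim\varepsilon+\|B\|_F.\tag{3.11}$$

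*Step 4: the fixed-point equation.* Let $V:=\mathbb E^{(s)}[\omega'yy^T]$. Combining (3.6), (c) and (3.9)–(3.11) gives
$$\theta:=\|V-I\|\lesssim\varepsilon+\delta^{3/4}\varepsilon^{1/4}.$$
Since $Q$ is invertible, $F^{(s)}$ is differentiable at $Q$. By §3.2, $Q$ minimizes it over all square matrices of trace one. Its gradient $\mathbb E^{(s)}[Qxx^T/\|Qx\|]$ is therefore a multiple of $I$, and pairing with $Q$ shows that the multiple is $F^{(s)}(Q)$. Equivalently,
$$V=\frac{F^{(s)}(Q)}\lambda\,S^{-1}.$$
In particular, $S$ and $V$ have the same condition number.

Because $\operatorname{tr}(\hat QS)=\operatorname{tr}\hat Q$, the number $1$ lies between the extreme eigenvalues of $S$. The condition number is thus at least $1+\delta$. If $\theta\le1/3$, it is at most $(1+\theta)/(1-\theta)\le1+3\theta$, so $\delta\le3\theta$. If $\theta>1/3$, the same inequality holds because $\delta\le1/2$. Enlarging $\Lambda$ gives (3.8). ∎

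### 3.7 Conclusion of the Proof of Theorem 1.2

Take $M=(81\Lambda^5)^2$ and $\delta=81\Lambda^4\varepsilon$. If $N\ge M^2D$, then $\delta\le\sqrt\varepsilon/\Lambda$. This $\delta$ violates (3.8), whose right side equals $(\Lambda+27\Lambda^4)\varepsilon$. So on the event of Lemma 3.5, no minimizer of any $F^{(s)}$ has relative spectral error exactly $\delta$.

For $s<1$, the measure defining $\mathbb E^{(s)}$ has two-subspaces constant at least $(1-s)\beta$. By Theorem 2.1 its minimizer $Q^{(s)}$ is unique, and it lies in the compact set of positive semidefinite matrices of trace one. Hence $Q^{(s)}$ is continuous on $[0,1)$, and its limit points as $s\to1$ minimize $F_N$.

Since $Q^{(0)}=\hat Q$, the error of $Q^{(s)}$ stays below $\delta$. Some minimizer of $F_N$ therefore has error at most $\delta$, and so strictly below $\delta$. The minimizers of $F_N$ form a convex set on which the error never equals $\delta$. All of them thus have error below $\delta\le M\varepsilon$. ∎

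### 3.8 The Remaining Statements of §2

**Proof of Proposition 2.3.** Every unit marginal of $x$ has density at most $\sqrt D/(2\sigma)$. So for unit $a,b$,
$$\mathbb P\big(|\langle a,x\rangle|\wedge|\langle b,x\rangle|\le z\big)\le2z\sqrt D/\sigma.$$
Integration gives $\beta\ge\sigma/(4\sqrt D)$. Since $R_1\le2$, we get $\kappa\le8/\sigma$.

Let $\Pi$ project onto the eigenvectors of $\hat Q$ with eigenvalue at least $1/(2D)$. By (3.2) and $\operatorname{tr}\hat Q=1$, its rank satisfies $k\ge D/(2\kappa^2)\ge\sigma^2D/128$. By (3.1), $\lambda/\|\hat Qx\|\le4/\|\Pi x\|$. The density of $\Pi x$ is at most $(D/(2\pi\sigma^2))^{k/2}$, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence
$$\mathbb P(\|\Pi x\|\le z)\le(Cz/\sigma^2)^k.$$
Integrating this bound gives $J\le C/\sigma^2$ for $1\le p\le k/2$.

Finally, by symmetry of $g$, the $L^1$ norm of $\langle v,x\rangle$ is at least that of each of its two summands. The triangle inequality in $L^q$ then gives (1.2). ∎

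**Proof of Corollary 2.4.** Put $\delta=M\sqrt{D/N}$. Let the columns of $U$ be the bottom $d$ orthonormal eigenvectors of $\hat Q$, and those of $W$ the top $D-d$ of $\hat Q_N$. The corresponding diagonal matrices of eigenvalues satisfy $\Theta_1\preceq q_dI$ and $\Theta_2\succeq(1-\delta)q_{d+1}I$. For $X=W^TU$ we have $\|X\|=\|P_N-P\|$ and
$$\Theta_2X-X\Theta_1=\Theta_2^{1/2}W^T\big[\hat Q_N^{-1/2}(\hat Q_N-\hat Q)\hat Q^{-1/2}\big]U\Theta_1^{1/2}.$$
By (1.3), the bracket has norm at most $\delta/\sqrt{1-\delta}$. Multiplying by $\Theta_2^{-1}$ gives $(1-\delta)\|X\|\le\rho\|X\|+\delta\sqrt\rho$, which proves the first claim.

In the noisy haystack model, uniqueness and symmetry give $\hat Q=aP_L+b(I-P_L)$. By (3.6), Cauchy–Schwarz and $\mathbb E\omega^{-1}=1$,
$$\|\langle v,x\rangle\|_1^2\le\lambda^2\langle v,\hat Q^{-1}v\rangle\le4JK^2\|\langle v,x\rangle\|_1^2.$$
For unit $v$, the left side has order $1/d$ when $v\in L$ and order $1/D$ when $v\perp L$. Thus $a/b=O(d/D)$. For small $d/D$ it follows that $P=P_L$ and $\rho=O(d/D)$. ∎

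**Proof of Proposition 2.5.** Put $d=\lfloor D/2\rfloor$ and $s=\frac12\sqrt{D/N}$. For a rank-$d$ orthoprojector $P$, let $\mu_P$ be the law of $(I+sP)g$ with $g\sim N(0,I)$. By uniqueness and symmetry, its minimizer is $\hat Q_P=aP+b(I-P)$, where $a$ and $b$ do not depend on $P$.

Let $a_0P+b_0(I-P)$ be the trace-one multiple of $(I+sP)^{-1}$. The gradient of $F$ there is $\mathbb E[gg^T/\|g\|](I+sP)$, a positive multiple of $I+sP$. So $F$ increases in the direction $P/d-(I-P)/(D-d)$. By convexity,
$$b-a\ge b_0-a_0=\frac{b_0s}{1+s}\ge\frac s{2D}.$$

By Szarek's entropy estimate (see [12]), covering the rank-$d$ projectors by Frobenius balls of radius $z\sqrt d$ requires at least $(c/z)^{d(D-d)}$ balls. Hence there are at least $e^{D^2}$ such projectors with pairwise distances at least $c\sqrt D$. Their minimizers are separated by $(b-a)c\sqrt D\ge c'/\sqrt N$.

Each $\mu_P^{\otimes N}$ has Kullback–Leibler divergence at most $Nds^2\le D^2/8$ from $N(0,I)^{\otimes N}$. By Fano's inequality, any procedure for identifying $P$ errs, for some $P$, with probability at least
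$$1-\frac{D^2/8+\log2}{D^2}\ge\frac12.$$
Applying this to the procedure that selects the $\hat Q_P$ nearest to $\tilde Q$ proves the Frobenius bound. The spectral bound follows because $\kappa\le C$ for these measures and, by (3.2),
$$\|\tilde Q-\hat Q\|_F\le\kappa^2D^{-1/2}\,\|\hat Q^{-1/2}\tilde Q\hat Q^{-1/2}-I\|.\qquad∎$$
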